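\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{{\bf R}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Tp}{{\cal T}^+}
\newcommand{\ini}{{\rm in}}

\begin{document}

\title{Surjectively Positive Parameterizations of Statistical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model with hidden variables rarely fills the positive part of its algebraic variety. We ask whether some other polynomial map with positive coefficients does. Our main tool is a gluing theorem: on a rational variety, the union of two overlapping images of subtraction-free maps is again such an image. The obstructions come from irrational varieties in the boundary of the probability simplex. For the naive Bayes model with $r$ hidden states, whose variety consists of the matrices of rank at most $r$, the answer is yes for all table sizes if and only if $r\leq 4$. For $r\geq 5$ and large tables, no such map covers even the positive tropical variety. For the two-state general Markov model on a binary tree the answer is yes, and we decide both tropical assertions in a conjecture of Pachter and Sturmfels.
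\end{abstract}

\section{Hidden Variables, Inequalities, and Reparameterization}

Models with hidden variables satisfy inequalities as well as equations. This paper asks when a change of parameterization can remove the inequalities while keeping the equations. Our findings come down to three statements:

\textbf{(a) Positive parameterizations of a rational variety can be glued.}

\textbf{(b) An irrational boundary prevents them from being surjective.}

\textbf{(c) For naive Bayes models, this first happens with five hidden states.}

A polynomial map $f:\R^d\rightarrow\R^m$ is \emph{positive} if each coordinate $f_\sigma$ is a non-zero polynomial with non-negative coefficients. Let $X\subset\R^m$ be the Zariski closure of its image and let $I_f$ be the ideal of $X$. For the usual graphical models $X$ is a cone. Following Pachter and Sturmfels \cite[\S 3]{PS}, we call $f$ \emph{surjectively positive} if
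\[ f(\R^d_{>0}) \,=\, X_{>0}, \qquad \hbox{where } X_{>0}=X\cap\R^m_{>0}. \]
They write the real image of $f$ in place of $X$. We use the variety, so that the target stays the same when $f$ is replaced.

Let $\Tp(X)$ be the closure of the set of valuation vectors of the positive points of $X$ over the field of real Puiseux series. It is contained in the positive tropical variety $\Tp(I_f)$, which is defined in \cite{PS,SW} by initial ideals; the two notions are compared in \cite{BLS}. The \emph{tropicalization} $g$ of $f$ is obtained by evaluating $f$ in $(\min,+)$ arithmetic. Its image lies in $\Tp(X)$. If $f$ is surjectively positive, then it remains so over the Puiseux series by Tarski's transfer principle, and ${\rm image}(g)=\Tp(X)$.

In \cite[Example 3]{PS}, a linear map which is not surjectively positive is replaced by one which is, at the cost of an extra parameter. Shortly afterwards the authors note that the naive Bayes map fails to be surjectively positive in rank three and above. They do not ask whether this map can be replaced too. That suggests two problems about a cone $X$:
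\begin{enumerate}
\item[1.] Is $X_{>0}=f(\R^d_{>0})$ for some positive map $f$, with any number $d$ of parameters?
\item[2.] Is $\Tp(X)$ the image of the tropicalization of some positive map into $X$?
\end{enumerate}
If the terms of $f_\sigma$ are indexed by the values of a hidden variable, then $f$ becomes the marginal of a log-linear model. Thus Problem 1 asks whether the distributions in $X_{>0}$ are exactly the marginals of a single log-linear model. Problem 2 is the corresponding, weaker, question for MAP log probabilities.

Statement (a) is Theorem \ref{glue}. It reduces Problem 1 to covering $X_{>0}$ by finitely many overlapping pieces. The closest earlier result is due to Draisma and Frenk \cite[\S 3]{DF}. For a rational variety, they showed that the images of finitely many tropicalized parameterizations are contained in the image of a single one. Their result has no positivity condition, and it concerns tropical images only. Surjective subtraction-free parameterizations are familiar in total positivity \cite{MR,SW}, where they come from the special structure of flag varieties.

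Statement (b) is Theorem \ref{faces}. For a cone which meets the boundary of the orthant transversally, it solves Problem 1 up to the difference between rational and unirational varieties.

Statement (c) is our main result, Theorems \ref{four} and \ref{five}. It concerns the variety of $k\times l$-matrices of rank at most $r$. The case $r\leq 2$ is classical \cite{CR}. For $r=3$ the image of the usual map is described in \cite{KRS}, and positive tropical determinantal varieties are studied in \cite{BLS}. We know of no earlier treatment of Problem 1 for $r\geq 3$. The threshold reflects the contrast between Steinitz's theorem on $3$-polytopes and Richter-Gebert's universality theorem for $4$-polytopes \cite{RG,RGZ}, and we borrow ideas from both.

The general theory is developed in Sections 2 and 3. It is applied to naive Bayes models in Sections 4 and 5. Section 6 treats binary trees and \cite[Conjecture 14]{PS}.

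\section{Gluing Positive Maps}

A rational function is \emph{subtraction-free} if it is a quotient of two non-zero polynomials with non-negative coefficients. A \emph{positive image} is the image of an open orthant under a map with subtraction-free coordinates. If $X$ is a cone and $X_{>0}$ is the image of $(P_1/Q,\ldots,P_m/Q)$, then $s_0\cdot(P_1,\ldots,P_m)$ is surjectively positive, where $s_0$ is a new parameter. So Problem 1 asks whether $X_{>0}$ is a positive image.

Let ${\cal A}$ be the ring of quotients $P/Q$, where $P$ is any real polynomial and $Q\neq 0$ has non-negative coefficients. Subtraction-free functions are units of ${\cal A}$, and ${\cal A}$ is preserved by subtraction-free substitutions. We write $\phi\asymp\psi$ if $\phi/\psi$ lies between two positive constants on the whole orthant. The following lemma lets us subtract, provided that we control the size of the result. It is a form of Handelman's extension \cite{Han} of P\'olya's theorem, and we include the short proof.

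\begin{lem}\label{polya}
If $\phi\in{\cal A}$ and $\phi\asymp\psi$ for a subtraction-free $\psi$, then $\phi$ is subtraction-free.
\end{lem}

\begin{proof}
Write $\phi/\psi=P/Q$ as above, so that $P\asymp Q$. Let $A$ be the union of the supports of $P$ and $Q$, and put $W=\sum_{a\in A}s^a$. Each term of $P$ is a linear combination of finitely many polynomials $P(\lambda_1s_1,\ldots,\lambda_ds_d)$ with $\lambda_j>0$. Hence it is bounded by a constant times $Q$. It follows that $W\asymp Q\asymp P$.

Write $P=L(s^a:a\in A)$, where $L$ is a linear form in unknowns $z_a$. Then $L$ is positive on the closure $Y$ of the set of points $(s^a/W)_{a\in A}$ in the standard simplex. The set $Y$ is cut out of the simplex by the homogeneous toric ideal of $A$ \cite[Theorem 3.2]{GMS}. Multiplying generators of that ideal by powers of $Z=\sum z_a$, we get forms $b_1,\ldots,b_q$ of one degree $e\geq 1$ which also cut out $Y$. By compactness, $Z^{2e-1}L+\lambda\sum b_i^2$ is positive on the simplex for large $\lambda$. By P\'olya's theorem \cite{Pol}, its product with some power $Z^N$ has non-negative coefficients. Substituting $z_a=s^a$ shows that $W^{N+2e-1}P$ has non-negative coefficients.
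\end{proof}

An irreducible real variety is \emph{rational} if it is birational over $\R$ to an affine space. It is allowed to be singular.

\begin{thm}[{\bf Gluing}]\label{glue}
Let $X\subset\R^m$ be a rational variety of dimension $n$. If $M_1,M_2\subset X$ are positive images and $M_1\cap M_2$ has dimension $n$, then $M_1\cup M_2$ is a positive image.
\end{thm}

We shall interpolate linearly between the two maps and retract the result onto $X$. While the maps have comparable weights, their arguments are confined to small boxes. The argument of one map is released only as the weight of the other dies out.

\begin{proof}
\emph{Step 1: preparations.} Let $M_i$ be the image of the subtraction-free map $F_i$. Extend a birational map from $X$ to $\R^n$ to a rational map on $\R^m$, and compose it with its inverse. This gives a rational retraction
\[ R(p)\,=\,p+e(p)/h(p). \]
Here $e$ is a vector of polynomials vanishing on $X$, the polynomial $h$ does not vanish identically on $X$, and $R(p)\in X$ whenever $h(p)\neq 0$. After multiplying $e$ and $h$ by a common factor, we may assume that $h$ vanishes on the singular locus of $X$.

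Put $h_i=h\circ F_i$. Let $\delta_i\in{\cal A}$ be $h_i$ times the sum of the squares of the $n\times n$-minors of the Jacobian of $F_i$. Wherever $\delta_i\neq 0$, the map $F_i$ is a submersion to the non-singular part of $X$. By Sard's theorem, $F_i(\{\delta_i=0\})$ has dimension less than $n$. Choose $p_0\in M_1\cap M_2$ outside these two sets. After rescaling we have $F_1(\one)=F_2(\one)=p_0$ and $h(p_0)=1$, where $\one=(1,\ldots,1)$.

For $x$ in an orthant write $\|x\|=\max_j\max(x_j,1/x_j)$. Every element of ${\cal A}$ is bounded by $C\|x\|^C$ for some $C$. Let $\rho_i(x)$ be the distance from $F_i(x)$ to the union of $X\setminus M_i$ and the coordinate hyperplanes. This function is continuous and semialgebraic, and it is positive wherever $\delta_i\neq 0$. We apply the \L ojasiewicz inequality \cite[2.6.2 and 2.6.6]{BCR} on the closed set of all points $(x_j,1/x_j)_j$. After replacing $\delta_i$ by one of its powers, it gives
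\begin{equation}\label{loj}
|\delta_i(x)|\,\leq\,C\|x\|^C\rho_i(x).
\end{equation}
Fix $0<\eta_0\leq 1/2$ so that $\delta_i\neq 0$ and $1/2\leq h_i\leq 2$ on the box $\|x\|\leq 1+2\eta_0$, for $i=1,2$.

\emph{Step 2: the map.} We shall choose a large integer $K$ and then a small $\eta\leq\eta_0$. Let
\[ \Omega\,=\,\bigl\{(x,y,t)\,:\,t>0,\ \|x\|<1+\eta/t,\ \|y\|<1+\eta t\bigr\}. \]
This is the image of the orthant with coordinates $(\xi,\zeta,t)$ under the subtraction-free substitution
\[ x_j=\frac{\xi_j+\tau_1}{1+\tau_1\xi_j},\qquad y_j=\frac{\zeta_j+\tau_2}{1+\tau_2\zeta_j},\qquad \tau_1=\frac{t}{t+\eta},\qquad \tau_2=\frac{1}{1+\eta t}. \]
We regard functions on $\Omega$ as functions of $(\xi,\zeta,t)$. The functions $F_1,h_1,\delta_1$ are evaluated at $x$, and $F_2,h_2,\delta_2$ at $y$. Define
\[ D=t^K\delta_1^2+\delta_2^2,\qquad \epsilon=\frac{t^K\delta_1^2}{D},\qquad G=(1-\epsilon)F_1+\epsilon F_2,\qquad \mu_1=\frac{\delta_2^2/h_2}{D},\qquad \mu_2=\frac{t^K\delta_1^2/h_1}{D}. \]
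Note that $D>0$ on $\Omega$, and that $h_i$ divides $\delta_i$ in ${\cal A}$. For every polynomial $\phi$ there is a polynomial $\phi^*$, which vanishes for $p=q$, such that
\[ \phi\bigl((1-\epsilon)p+\epsilon q\bigr)\,=\,(1-\epsilon)\phi(p)+\epsilon\phi(q)+\epsilon(1-\epsilon)\phi^*(\epsilon,p,q). \]
Evaluate $h^*$ and $e^*$ at $(\epsilon,F_1,F_2)$, and put
\[ H\,=\,\mu_1+\mu_2+\mu_1\mu_2h^*,\qquad F\,=\,G+\mu_1\mu_2e^*/H. \]
Since $h_2\mu_1=1-\epsilon$ and $h_1\mu_2=\epsilon$, we have $h(G)=h_1h_2H$ and $e(G)=h_1h_2\mu_1\mu_2e^*$. Thus $F=R(G)$ wherever $h_1h_2H\neq 0$.

\emph{Step 3: estimates.} We claim that $K$ and $\eta$ can be chosen so that $D\asymp 1+t^K$, $H\asymp 1$, and
\begin{equation}\label{close}
|F-F_1|\leq\rho_1(x)/2\ \hbox{ for } t\leq 2,\qquad |F-F_2|\leq\rho_2(y)/2\ \hbox{ for } t\geq 2.
\end{equation}
Suppose first that $t\leq 1/2$. Then $\|x\|\leq 1/t$, the point $y$ lies in the box fixed in Step 1, and constants can be absorbed into powers of $1/t$. So there is a $C$, independent of $K$ and $\eta$, with
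\[ |\delta_1|,\ |F_2-F_1|,\ |h^*|,\ |e^*|\ \leq\ t^{-C}\qquad\hbox{and}\qquad \epsilon,\ |\mu_2|\ \leq\ t^{K-C}|\delta_1|. \]
For large $K$ this gives $D\asymp 1$, $\,1/4\leq\mu_1\leq 2$ and $1/5\leq H\leq 3$. Then $|F-F_1|\leq 11\,t^{K-2C}|\delta_1|$, which is at most $\rho_1(x)/2$ for large $K$ by (\ref{loj}). The range $t\geq 2$ is symmetric, with $1/t$ in place of $t$ and $D/t^K$ in place of $D$.

Now fix $K$. At $x=y=\one$ we have $D>0$, $H=1$, $F=F_1=p_0$ and $\rho_1>0$. For $1/2\leq t\leq 2$, both $\|x\|$ and $\|y\|$ are less than $1+2\eta$. By continuity, the claim holds in this range when $\eta$ is small.

\emph{Step 4: conclusion.} By Lemma \ref{polya}, $D$ is subtraction-free, so $H\in{\cal A}$. By the lemma again, $H$ is subtraction-free, so the coordinates of $F$ lie in ${\cal A}$. The function $\rho_i$ is at most each coordinate of $F_i$. Hence (\ref{close}) gives $F_\sigma\asymp F_{1,\sigma}F_{2,\sigma}$, and a third application shows that $F$ is subtraction-free. It equals $R(G)$ on a dense set, so its values lie in $X$. By (\ref{close}) they lie in $M_1\cup M_2$.

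It remains to show that every point $F_1(x^*)$ is a value of $F$; the case of $F_2$ is symmetric. For small $t>0$, the set $\Omega$ contains $(x,\one,t)$ for all $x$ near $x^*$. If $\delta_1(x^*)=0$ then $\epsilon=\mu_2=0$, and $F(x^*,\one,t)=F_1(x^*)$. Otherwise $F_1$ is a submersion to $X$ at $x^*$. The rational map $F(x,\one,t)$ is regular at $(x,t)=(x^*,0)$, takes values in $X$, and equals $F_1(x)$ for $t=0$. By the implicit function theorem, $F(x,\one,t)=F_1(x^*)$ has a solution $x$ near $x^*$ for all small $t$.
\end{proof}

We say that two subsets of $X$ \emph{overlap} if their intersection has the dimension of $X$. Induction along a spanning tree gives the form in which we use the theorem.

\begin{cor}\label{cover}
Let $X$ be a rational cone. If $X_{>0}$ is a finite union of positive images whose overlap graph is connected, then $X_{>0}=f(\R^d_{>0})$ for a positive map $f$.
\end{cor}

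\section{Faces of a Model and their Rationality}

A positive map parameterizes its own limit points. Let $f$ be positive with tropicalization $g$. For $w\in\R^d$ with $g(w)\geq 0$, define the \emph{limit map}
\[ f^w(s)\,=\,\lim_{t\rightarrow 0^+}f(t^{w_1}s_1,\ldots,t^{w_d}s_d). \]
Its $\sigma$-coordinate is the initial form $\ini_w(f_\sigma)$ if $g_\sigma(w)=0$, and it is zero otherwise. There are only finitely many limit maps.

\begin{lem}\label{limits}
The closure of $f(\R^d_{>0})$ is the union of the sets $f^w(\R^d_{>0})$.
\end{lem}

\begin{proof}
One inclusion is clear. By curve selection and semialgebraic choice, each point $p$ of the closure is the limit of $f(s(t))$ along a semialgebraic arc in the orthant. We have $s_j(t)\sim c_jt^{w_j}$ with $c_j>0$. No cancellation can occur, so $f_\sigma(s(t))\sim\ini_w(f_\sigma)(c)\,t^{g_\sigma(w)}$. Hence $g(w)\geq 0$ and $p=f^w(c)$.
\end{proof}

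Let $X$ be an irreducible cone in which $X_{>0}$ is Zariski dense. We call $X$ \emph{transversal} if it is non-singular at each of its non-negative points $q\neq 0$, and the coordinates which vanish at $q$ have independent differentials on $X$ at $q$. These points then form a manifold with corners. A \emph{face} is a connected component of the set of such points with a given support. The components of $X_{>0}$ count as faces. Each face is a connected analytic manifold, so its Zariski closure is irreducible.

\begin{thm}\label{faces}
Let $X$ be a transversal cone. If $X$ has a surjectively positive parameterization, then $X_{>0}$ is connected and the Zariski closure of every face is unirational. Conversely, if $X_{>0}$ is connected and the Zariski closure of every face is rational, then $X$ has a surjectively positive parameterization.
\end{thm}

The converse uses the following consequence of a theorem of Banecki \cite[Theorem 1.8]{Ban}. If $q$ is a non-singular point of a rational variety $Y\subset\R^m$, then some rational map from $\R^m$ to $Y$ is regular at $q$ and is the identity on $Y$. The later sections do not depend on this.

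\begin{proof}
Suppose $f$ is surjectively positive. Then $X_{>0}$ is connected, and by transversality its closure contains every face. Each set $f^w(\R^d_{>0})$ is connected and has constant support. By Lemma \ref{limits}, each face is therefore a finite union of such sets, and one of them is Zariski dense in it.

For the converse, fix a non-negative point $q\neq 0$ of $X$. Let $J$ index its zero coordinates, and let $n=\dim X$. For $S\subseteq J$, the variety $X\cap\{p_\sigma=0:\sigma\in S\}$ is non-singular at $q$. Its component $X_S$ through $q$ is the Zariski closure of a face, so it has a rational retraction $R_S$ which is regular at $q$. Choose an affine isomorphism $\Lambda:\R^n\rightarrow q+T_qX$ with $\Lambda(0)=q$, such that the coordinates $\Lambda_\sigma$ with $\sigma\in J$ are among the coordinates of $\R^n$. Call them $z_\sigma$. Let $\pi_S$ be the projection of $\R^n$ which sets $z_\sigma=0$ for $\sigma\in S$.

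By descending induction on $S$ we construct rational maps $\phi_S$ from $\R^n$ to $X_S$, regular at $0$, with two properties: $\phi_S\circ\pi_T=\phi_{S\cup T}$ for all $T\subseteq J$, and $E_S=\phi_S-\Lambda\circ\pi_S$ vanishes to second order at $0$. Put
\[ \psi_S\,=\,\Lambda\circ\pi_S-\sum_{S\subsetneq T\subseteq J}(-1)^{|T\setminus S|}E_T,\qquad \phi_S\,=\,R_S\circ\psi_S. \]
Clearly $\psi_S\circ\pi_S=\psi_S$. For $\sigma\in J\setminus S$, the terms of the sum cancel in pairs after composing with $\pi_{\{\sigma\}}$, except for $T=S\cup\{\sigma\}$. So $\psi_S\circ\pi_{\{\sigma\}}=\phi_{S\cup\{\sigma\}}$, and this map is fixed by $R_S$. That proves the first property. The second holds because the derivative of $R_S$ is the identity on $T_qX_S$.

The map $\phi=\phi_\emptyset$ is a local diffeomorphism onto a neighborhood of $q$ in $X$. For $\sigma\in J$, its $\sigma$-coordinate is $z_\sigma$ times a quotient of polynomials which are positive at $0$. Its other coordinates are themselves such quotients. Substitute $z_\sigma=\eta s_\sigma/(1+s_\sigma)$ for $\sigma\in J$, and $z_j=\eta(s_j-1)/(s_j+1)$ for the remaining coordinates. For small $\eta$ the result is subtraction-free by Lemma \ref{polya}. Its image is the intersection of $X_{>0}$ with an open neighborhood of $q$.

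The cones over these images are again positive images. By compactness of the simplex, finitely many of them cover $X_{>0}$. They are open and $X_{>0}$ is connected, so Corollary \ref{cover} applies.
\end{proof}

If $X$ is a transversal cone over a rational surface, then the two conditions agree by L\"uroth's theorem.

\begin{ex}\rm
The cone $p_1^e+p_2^e+p_3^e=p_4^e$ is transversal, and its positive part is homeomorphic to $\R^3$. It is rational for $e\leq 3$. For $e\leq 2$ all faces are rational, so there is a surjectively positive parameterization. For $e=3$ the construction above, with $J=\emptyset$, gives a positive parameterization near each positive point. By Theorem \ref{glue}, one positive map covers any given compact subset of $X_{>0}$. None covers all of $X_{>0}$, because the face $p_3=0$ is a cone over an arc of a curve of genus one. \qed
\end{ex}

\section{Naive Bayes Models with at Most Four Hidden States}

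The naive Bayes model with two observed variables and $r$ hidden states is the map $(S,T)\mapsto S\cdot T$, where $S$ is a $k\times r$-matrix and $T$ is an $r\times l$-matrix. We assume $r\leq\min(k,l)$. Its variety $X_r^{k,l}$ consists of the matrices of rank at most $r$. This cone is rational, but in general it is not transversal. We shall cover its positive part by pieces indexed by polytopes, using the familiar picture of a positive matrix as a nested pair of cones \cite{CR,KRS}.

Let $C\subset\R^r$ be a pointed polyhedral cone of full dimension. By its \emph{vertices} we mean chosen generators $u$ of its extreme rays. By its \emph{facets} we mean chosen generators $F$ of the extreme rays of the dual cone $C^*$. The numbers $F(u)$ form a \emph{slack matrix} of $C$, with rows indexed by the vertices. For a combinatorial type $P$, let $\Sigma(P)$ be the set of all slack matrices of all cones of type $P$. We record only their non-zero entries, so $\Sigma(P)$ lies in an open orthant.

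\begin{prop}\label{slack}
If $r\leq 4$ then $\Sigma(P)$ is a positive image for every type $P$.
\end{prop}

\begin{proof}
The slack matrices of simplicial cones are the positive diagonal matrices. This settles $r\leq 2$. The assertion is invariant under duality, which transposes slack matrices.

We first study how a vertex is cut off. Let $v$ be a \emph{simple} vertex of $C$, that is, one lying on exactly $r-1$ facets $F_1,\ldots,F_{r-1}$. Let $n_i$ be the neighbor of $v$ which is not on $F_i$. The vectors $v,n_1,\ldots,n_{r-1}$ form a basis. If $\gamma$ is the linear form with $\gamma(v)=-1$ and all $\gamma(n_i)=0$, then every vector $u$ satisfies
\[ u\,=\,\sum_i\frac{F_i(u)}{F_i(n_i)}\,n_i\,-\,\gamma(u)\,v. \]
Let $u$ be a vertex other than $v$ and the $n_i$. Choose a facet $H$ which contains $u$ but not $v$, and apply it to this identity. We obtain a formula without subtraction:
\begin{equation}\label{exchange}
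\gamma(u)\,=\,\frac{1}{H(v)}\sum_i\frac{F_i(u)\,H(n_i)}{F_i(n_i)}.
\end{equation}
This number is not zero, since $u$ is not a non-negative combination of the $n_i$.

The linear forms which equal $-1$ at $v$ and are non-negative at the other vertices are therefore exactly the forms
\[ G_a\,=\,\gamma+\sum_ia_iF_i/F_i(n_i),\qquad a_1,\ldots,a_{r-1}\geq 0. \]
Let $C(a)=C\cap\{G_a\geq 0\}$. The signs of $G_a$ at the vertices depend only on the support of $a$. So the type of $C(a)$ is determined by the type of $C$, the vertex $v$, and that support. The vertices of $C(a)$ are the old vertices other than $v$ and the vectors $n_i+a_iv$. Its facets are $G_a$ and some of the old facets. By (\ref{exchange}), each non-zero slack entry of $C(a)$ is subtraction-free in the non-zero $a_i$ and the non-zero slack entries of $C$.

Now let $C$ have a non-simplicial type $P$. Then $C'=C(0)$ is spanned by the vertices other than $v$. We say that its type $P'$ arises from $P$ by \emph{deleting} $v$. The form $\gamma$ is a simple vertex of $C'^*$, and the other vertices of $C'^*$ are facets of $C$. As a linear form on $C'^*$, the vector $v$ is negative at $\gamma$ and non-negative at the other vertices, with zeros determined by $P$. Moreover $C^*=C'^*\cap\{v\geq 0\}$. Hence the cones of type $P^*$ are exactly the cuts, at a fixed simple vertex and with a fixed support, of the cones of type $P'^*$. Adding parameters to rescale rows and columns, we see that if $\Sigma(P')$ is a positive image then so is $\Sigma(P)$.

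Every polygon is reduced to a triangle by deleting vertices. For $r=4$, deleting a simple vertex is a simple $Y\Delta$ reduction of the graph of a $3$-polytope, and the dual operation is a simple $\Delta Y$ reduction. Such reductions take every $3$-connected planar graph to $K_4$. This is the combinatorial part of Steinitz's theorem \cite[Lecture 4]{Zie}.
\end{proof}

\begin{thm}\label{four}
For $r\leq 4$ and all $k,l$, there is a positive polynomial map which sends the open orthant onto the set of all positive $k\times l$-matrices of rank at most $r$.
\end{thm}

\begin{proof}
For each type $P$ let $M_P$ be the set of $k\times l$-matrices $A\cdot S\cdot B$, where $S\in\Sigma(P)$ and $A,B$ have positive entries. This is a positive image by Proposition \ref{slack}. It consists of the products $U\cdot V$ for which some cone $C$ of type $P$ contains the rows of $U$ in its interior, while $C^*$ contains the columns of $V$ in its interior.

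Write a given positive matrix of rank at most $r$ as $U\cdot V$, where $U$ has rows $u_1,\ldots,u_k\in\R^r$. For small $\eta$, the cone spanned by the vectors $u_i\pm\eta e_j$ has both properties. So the finitely many sets $M_P$, where $P$ has at most $2kr$ vertices, cover the positive part of $X_r^{k,l}$.

Every cone $C$ contains a simplicial cone $\Delta$ of full dimension, and then $C^*\subseteq\Delta^*$. The pairs $(U,V)$ with rows interior to $\Delta$ and columns interior to $C^*$ form a non-empty open set. Their products show that every $M_P$ overlaps the piece of simplicial type. Now apply Corollary \ref{cover}.
\end{proof}

The piece of simplicial type is the naive Bayes model itself. For small tables, one of the other pieces may already be everything.

\begin{ex}\rm
Let $r=3$ and $k=4$. Every neighborhood of the convex hull of four points in the plane contains a quadrilateral with the four points in its interior. All cones over quadrilaterals are linearly equivalent. Hence the map
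\[ (A,B)\ \mapsto\ A\cdot\begin{pmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{pmatrix}\cdot B \]
is a surjectively positive parameterization of $X_3^{4,l}$. It is a graphical model with two hidden variables, joined by a fixed transition matrix of rank three. \qed
\end{ex}

\section{An Elliptic Curve in the Model with Five Hidden States}

With five hidden states, both Problem 1 and Problem 2 have negative answers.

\begin{thm}\label{five}
There is a constant $c$ with the following property. Let $r\geq 5$ and $k,l\geq r+c$, and let $f$ be any positive map into $X=X_r^{k,l}$. Then the image of its tropicalization $g$ is a proper subset of $\Tp(X)$. In particular, $X$ has no surjectively positive parameterization.
\end{thm}

We encode the elliptic curve $y^2=x^3+1$ in a convex polygon, and then encode the polygon in a zero pattern. As in Section 4, a polygon is given by a cone in $\R^3$, and its edges are linear forms. Let $G,G'$ be two edges and let $u,v$ be two vertices lying on neither of them. The \emph{concurrence} $(u,v;G,G')$ is the condition that the line $uv$ passes through the point where the two edge lines meet. Equivalently,
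\[ G(u)\,G'(v)\,=\,G(v)\,G'(u). \]
The first lemma is a version of von Staudt's classical construction.

\begin{lem}\label{staudt}
There exist an integer $N$, a list of concurrences for the $N$-gon, and a ratio $\chi=p_\alpha p_\beta/(p_\gamma p_\delta)$ of non-zero slack entries with the following two properties. On the convex $N$-gons which satisfy the list, $\chi$ takes arbitrarily small values. On the same set, $\chi^3+1$ is the square of an everywhere defined rational function of the slack matrix.
\end{lem}

\begin{proof}
Let $x>0$ be transcendental, $y=\sqrt{x^3+1}$ and $Z=\{0,1,x,x^2,x^3,y,y^2\}$. Let ${\cal P}$ consist of the grid $Z\times Z$ and the points at infinity of all lines through two grid points. Let ${\cal L}$ be the set of lines through two points of ${\cal P}$. The incidences do not depend on $x$, because all the fields ${\bf Q}(x,y)$ are isomorphic.

Consider any realization of these incidences by distinct points and distinct lines. It has no further incidences, since a new one would make two lines coincide. Normalize it projectively so that $(0,0)$, $(1,1)$ and the horizontal and vertical points at infinity stay in place. Horizontal lines, vertical lines and the diagonal keep their character. So the grid point $(a,b)$ moves to $(a',b')$ for some map $a\mapsto a'$ with $0'=0$ and $1'=1$. If $b=a+1$ and $a\neq 0$, then the line through $(0,1)$ and $(a,b)$ is parallel to the diagonal, so $b'=a'+1$. The collinear points $(0,0),(1,a),(b,ab)$ give $(ab)'=a'b'$. Hence $y'^2=x'^3+1$.

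We now build a polygon from the original configuration. Write $q_a=(a,0)$ for the points of the horizontal axis, including $q_\infty$. Take a line which misses ${\cal P}$ and crosses this axis at a point $q_b$ with $0<b<\infty$. In a suitable affine chart, a segment of it meets every line of ${\cal L}$. Let $\Gamma$ be a thin ellipse around the segment. All points of ${\cal P}$ are outside $\Gamma$, and all lines of ${\cal L}$ are secants.

Choose tangents $T_0$ through $q_0$ and $T_\infty$ through $q_\infty$. They meet at a point $o$ which is outside $\Gamma$ and off the axis. The secants through $o$ form one of the two arcs of the pencil bounded by $T_0$ and $T_\infty$. This arc contains the line $oq_b$, so it also contains $L_1=oq_1$ and $L_x=oq_x$. Add $o$ to ${\cal P}$, and add $L_1,L_x$ to ${\cal L}$.

Mark the two points where each line of ${\cal L}$ meets $\Gamma$. On each tangent through a point of ${\cal P}$, mark the point of contact and one more point very close to it. The marked points are the vertices of a convex polygon. Each line of ${\cal L}$ joins two designated vertices, and each point of ${\cal P}$ is the intersection of two designated edge lines. Every incidence thus becomes a concurrence, and these form our list. With $u_1$ and $u_x$ designated vertices of $L_1$ and $L_x$, put
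\[ \chi\,=\,\frac{T_0(u_x)\,T_\infty(u_1)}{T_0(u_1)\,T_\infty(u_x)}. \]

Take any convex polygon which satisfies the list. No three of its vertices are collinear and no three of its edge lines are concurrent. So it determines a realization by distinct points and distinct lines. The function $T_0/T_\infty$ is constant on each line through $o$, and on the axis it is proportional to the abscissa. Hence $\chi=x'$. Three columns of the slack matrix serve as coordinates for the vertices, and $y'$ is obtained from them by joins, meets and a cross-ratio. This proves the second property.

The number of vertices is bounded independently of $x$. So some choice of $N$, the list and $\chi$ occurs for arbitrarily small $x$. This choice has the first property.
\end{proof}

The next lemma is a variant of Richter-Gebert's construction \cite{RG,RGZ}. The device which forces one concurrence, a tent over the polygon followed by a Lawrence extension, is his. He combines such devices by connected sums. We can simply place them side by side along a parabola.

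\begin{lem}\label{pattern}
For every non-empty list of concurrences which some convex $N$-gon satisfies, there is a zero pattern with the following property. The upper left $N\times N$-blocks of the non-negative matrices of rank at most $5$ with exactly this pattern are the slack matrices of the convex $N$-gons which satisfy the list.
\end{lem}

\begin{proof}
Start with a polygon satisfying the list. Rescaling columns changes neither rank nor pattern, so we may assume that $F(p_0)=1$ for all edges $F$ and some interior vector $p_0$. We define rows to be vectors in $\R^5=\R^3\oplus\R^2$, and columns to be linear forms. Write $a,b$ for the last two coordinates. For each edge $F$ and each integer $j\geq 0$ put
\[ E_j=(j^2p_0;1,j),\qquad E_j'=(2jp_0;0,1),\qquad F_j=F+j^2a-2jb,\qquad \theta_j=b-ja. \]
Then $F_j(E_i)=(i-j)^2$ and $F_j(E_i')=2(i-j)$.

The first rows are the vertices $z\in\R^3$, and the first columns are the forms $F_0$. We add the columns $a$ and $\theta_1$. Number the concurrences $j=1,2,\ldots$, and let $(u,v;G,G')$ be the $j$th. Choose small positive multiples $\bar u,\bar v$ of $u,v$ with $G(\bar u)=G(\bar v)$ and $G'(\bar u)=G'(\bar v)$. Add the four rows
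\[ P_j=E_j+\bar u,\qquad P_j'=E_j+\bar v,\qquad Q_j=E_j+E_j'/8,\qquad Q_j'=E_j+E_j'/4. \]
Add the columns $F_j$ for all edges $F$, the columns $G_{j,\nu}=G_j+G(\bar u)(8\nu\theta_j-a)$ for $\nu=1,2$, and the analogous columns $G'_{j,\nu}$. The entries are as follows:
\[ \begin{array}{c|cccc}
 & F_j & G_{j,1} & G_{j,2} & a\\ \hline
z & F(z) & G(z) & G(z) & 0\\
P_j & F(\bar u) & 0 & 0 & 1\\
P_j' & F(\bar v) & 0 & 0 & 1\\
Q_j & 0 & 0 & G(\bar u) & 1\\
Q_j' & 0 & G(\bar u) & 3G(\bar u) & 1\\
\hbox{rows with index } i\neq j & + & + & + & 1
\end{array} \]
The last line holds because $F_j\geq 1/2$ on those rows and $\bar u$ is small. Likewise $F_0$ is positive on all added rows. The column $\theta_1$ vanishes on the vertices and on $P_1,P_1'$, and it is positive elsewhere. So the matrix is non-negative, and its zero pattern does not depend on the polygon.

Conversely, take any non-negative matrix of rank at most $5$ with this pattern. Represent it by vectors and linear forms on $\R^5$, with the same names as before. The pattern shows that $a$ and $\theta_1$ are independent. So the vertex rows lie in their common kernel $\Pi$, which has dimension three. They span $\Pi$, because the upper left block has a non-singular triangular $3\times 3$-submatrix. The cone they generate is pointed. Each $F_0$ defines a facet containing exactly two of them, and these facets close up into a cycle. Hence the block is a slack matrix of a convex $N$-gon in $\Pi$. On $\Pi$, each of $F_j$, $G_{j,\nu}$ and $G'_{j,\nu}$ is a positive multiple of the corresponding edge.

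Fix $j$. Some form $G_{j,2}-\lambda G_{j,1}$ vanishes on $\Pi$. It vanishes at $P_j$ and $P_j'$ but not at $Q_j$. So $P_j$ and $P_j'$ lie in a hyperplane containing $\Pi$. Neither lies in $\Pi$, and therefore $q=P_j-\mu P_j'\in\Pi$ for some $\mu\neq 0$. The forms $G_{j,1}$ and $G'_{j,1}$ vanish at $q$, so $G(q)=G'(q)=0$.

The column $G_{j,1}$ shows that the non-zero vectors $Q_j,Q_j'$ are independent. All forms $F_j$ vanish on them, and these forms have no common zero in $\Pi\setminus\{0\}$. Thus $\R^5=\Pi\oplus{\rm span}(Q_j,Q_j')$, and the projection onto $\Pi$ preserves the values of the $F_j$. Exactly the two edges at $u$ vanish on the projection of $P_j$, so it is a non-zero multiple of $u$. Similarly $P_j'$ projects to a non-zero multiple of $v$. Hence $q$ is a non-zero vector in the span of $u$ and $v$. This is the $j$th concurrence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{five}]
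Apply Lemma \ref{pattern} to the list in Lemma \ref{staudt}. Extend the pattern by a diagonal block of size $r-5$, and then by zero rows and columns, to size $k\times l$. This is possible for a suitable $c$. Let ${\cal N}$ be the set of non-negative matrices in $X$ with the extended pattern. The function $\chi$ takes arbitrarily small positive values on ${\cal N}$. By transfer, ${\cal N}$ has a point $M$ over the real Puiseux series in $t$ with $0<\chi(M)<t$. In particular ${\rm val}\,\chi(M)>0$.

Let $J$ denote a square matrix of ones. For rational $\lambda$, the matrix $(I+t^\lambda J)\,M\,(I+t^\lambda J)$ is positive and has rank at most $r$. So its valuation vector $\omega(\lambda)$ lies in $\Tp(X)$. For large $\lambda$ we have $\omega(\lambda)=\omega_0+\lambda z$. Here $z\geq 0$ vanishes exactly on the support of $M$, and $\omega_0$ agrees with ${\rm val}\,M$ on that support.

Suppose that ${\rm image}(g)=\Tp(X)$. The map $g$ is linear on each closed cone in the normal fan of the Newton polytope of $f$ \cite[Theorem 2]{PS}. For one such cone ${\cal C}$, the closed cone $g({\cal C})$ contains $\omega(\lambda)$ for arbitrarily large $\lambda$. Hence it contains $z$. Choose $w,w'\in{\cal C}$ with $g(w)=z$ and $g(w')=\omega(\lambda)$, where $\lambda$ is large.

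The limit map $f^w$ sends the orthant into ${\cal N}$. By the two lemmas, $\chi\circ f^w$ is the first coordinate of a rational map from $\R^d$ to the curve $y^2=x^3+1$. This curve has genus one, so $\chi\circ f^w$ is a constant $\kappa>0$. That is,
\begin{equation}\label{identity}
\ini_w(f_\alpha)\,\ini_w(f_\beta)\,=\,\kappa\cdot\ini_w(f_\gamma)\,\ini_w(f_\delta).
\end{equation}
Since $w$ and $w'$ lie in the same cone, each $f_\sigma$ has a term which is minimal for both. So the least $w'$-weight of a term of $\ini_w(f_\sigma)$ is $g_\sigma(w')$. Taking least $w'$-weights in (\ref{identity}) gives $g_\alpha(w')+g_\beta(w')=g_\gamma(w')+g_\delta(w')$. This says that ${\rm val}\,\chi(M)=0$, a contradiction.
\end{proof}

\section{Binary Trees and their Flattenings}

Our last example is the general Markov model $f$ with binary random variables on a rooted binary tree $\tau$ with $n$ leaves. Allman and Rhodes \cite{AR} proved that its variety $X_\tau$ consists of the $2\times\cdots\times 2$-tables whose flattenings along all edges have rank at most two. Conjecture 14 of \cite{PS} makes three assertions:
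\begin{enumerate}
\item[(i)] The map $f$ is surjectively positive.
\item[(ii)] A table lies in $\Tp(I_f)$ exactly when its edge flattenings have Barvinok rank at most two.
\item[(iii)] A table lies in ${\cal T}(I_f)$ exactly when its edge flattenings have tropical rank at most two.
\end{enumerate}
Assertion (i) is known to fail for $n\geq 3$, because the model satisfies non-trivial inequalities \cite{ARSZ,ZS}. It can be repaired by allowing siblings to be dependent given their parent. Attach a $2\times 2\times 2$-table of parameters $s^{(i)}$ to each interior node $i$, with children $j$ and $k$, and put
\[ f'_\sigma\,=\,\sum_h\prod_is^{(i)}_{h_ih_jh_k}. \]
The sum is over all binary labelings $h$ of the nodes which agree with $\sigma$ on the leaves.

\begin{thm}\label{tree}
The map $f'$ is a surjectively positive parameterization of $X_\tau$. Its tropicalization $g'$ has image $\Tp(I_f)$, and assertion {\rm (ii)} holds for every binary tree.
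\end{thm}

\begin{proof}
Each edge flattening of $f'$ factors through one binary variable, so $f'$ maps into $X_\tau$. We show by induction that every positive $p\in X_\tau$ has positive parameters. This is clear for $n=2$. For $n\geq 3$, choose a node $i$ whose children are both leaves. The flattening along the edge above $i$ has four positive rows and rank at most two. The rows are positive combinations of two positive vectors $b_0,b_1$ in their span: move the two extreme rows slightly apart, or take $b_0=b_1$ if the rank is one. The coefficients form $s^{(i)}$. The pair $(b_0,b_1)$ is a positive table on the smaller tree in which $i$ is a leaf. It arises from $p$ by a linear map on the two deleted indices, so its flattenings have rank at most two. Induction applies.

Let ${\cal B}$ be the set of tables whose edge flattenings have Barvinok rank at most two. We have ${\rm image}(g')\subseteq\Tp(I_f)$ because $f'$ is positive. The ideal $I_f$ contains the $3\times 3$-minors of each flattening, and the positive tropical variety of these minors consists of the matrices of Barvinok rank at most two \cite[\S 4]{BLS}. So $\Tp(I_f)\subseteq{\cal B}$.

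To prove ${\cal B}\subseteq{\rm image}(g')$ we repeat the induction. Up to additive constants, the four rows now have the form $b(\beta)=\min(\xi,\beta+\zeta)$, for fixed vectors $\xi,\zeta$ and four scalars $\beta$. If $\beta_0$ and $\beta_1$ are the least and the greatest of these scalars, then
\[ b(\beta)\,=\,\min\bigl(\,b(\beta_1),\ \beta-\beta_0+b(\beta_0)\,\bigr). \]
So two of the rows generate all four. They form a table on the smaller tree whose flattenings are submatrices of the original ones.
\end{proof}

For the star tree with four leaves, the analogue of (iii) was disproved by a computation in \cite{CMS}. For binary trees the situation is as follows.

\begin{prop}
Assertion {\rm (iii)} holds for $n\leq 4$ and fails for every binary tree with $n\geq 5$.
\end{prop}

\begin{proof}
For $n\leq 3$ there are no conditions. For $n=4$ there is one non-trivial flattening, and a matrix of tropical rank two lifts to a matrix of rank two \cite{DSS}.

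For $n=5$ the non-trivial splits are $12|345$ and $123|45$. Write a table as two $4\times 4$-matrices, indexed by the state of leaf $3$, and take
\[ U_0=\begin{pmatrix}2&0&0&0\\0&2&0&0\\0&0&2&0\\0&0&0&2\end{pmatrix},\qquad U_1=\begin{pmatrix}1&0&0&0\\0&2&0&0\\0&0&2&0\\0&0&0&2\end{pmatrix}. \]
The two flattenings are $(U_0\ U_1)$ and its transpose. They have tropical rank two, since $(U_0\ U_1)$ is the valuation of the rank two matrix with entry $a-b+t^{(U_i)_{bb}}$ in row $a$ and column $(i,b)$.

Suppose the table lies in ${\cal T}(I_f)$. Then it lifts to matrices $P_0,P_1$ over the complex Puiseux series for which both flattenings have rank two. Let ${\cal O}$ be the valuation ring. The upper left $2\times 2$-minor of $P_0$ is a unit of ${\cal O}$. Hence $P_0=AB$ and $P_1=AMB$, for matrices $A,M,B$ over ${\cal O}$ of sizes $4\times 2$, $2\times 2$ and $2\times 4$.

Work modulo $t^2$. The rows of $A$ and the columns of $B$ satisfy $A_aB_a=0$, and $A_aB_b$ is a unit for $a\neq b$. So $B_a$ is a unit multiple of $A_a^\perp$, where $(z_1,z_2)^\perp=(-z_2,z_1)^T$, and each $\det(A_a,A_b)$ with $a\neq b$ is a unit. The binary quadratic form $zMz^\perp$ vanishes at $A_2,A_3,A_4$. These are three linear conditions on its coefficients, and their Vandermonde determinant is a unit. So the form is zero. Thus $(P_1)_{11}$ is zero modulo $t^2$, although its valuation is $1$.

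For $n>5$, choose five leaves and let the table be independent of the other indices. Its edge flattenings arise from those on five leaves by repeating rows and columns. A lift would restrict to a lift on five leaves.
\end{proof}

\section{Summary: Removable and Unremovable Inequalities}

A surjectively positive parameterization presents a variety as a hidden variable model with no inequality constraints. On a rational variety, overlapping models with the same invariants can be merged into one. It is therefore enough to cover the positive part by finitely many of them. At a non-singular positive point a local piece always exists. At the boundary of the simplex it need not, because the limit points of a positive map come in finitely many rational families.

For naive Bayes models, the boundary contains the slack matrices of polytopes of dimension $r-1$. Steinitz's reductions parameterize these without subtraction when $r\leq 4$. When $r\geq 5$ the boundary contains families over an elliptic curve, and for large tables no choice of hidden variables removes all inequalities. For two-state models on binary trees, it suffices to join each pair of siblings.

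Three questions remain open. We have not determined the smallest table for which Theorem \ref{five} holds. We have no useful bounds on the degrees of the maps in Theorem \ref{four}. Finally, we do not know the answer to Problem 1 for the hidden Markov model.

\end{document}
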